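# The Price of Tuning Only the Aggregation Depth in Decentralized Multi-Task Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin et al. recently proposed a personalized gossip protocol that fixes a mixing matrix from task similarities and balances bias against noise through the aggregation depth. We ask how far a better matrix can improve this design. We consider $N$ clients with isotropic quadratic losses and a common noise level. The matrix may depend on all client optima, and the depth is unrestricted, but only the depth may depend on the noise level. The price of this restriction is the worst-case ratio of its personalized risk to the risk obtained by retuning the matrix as well.

For doubly stochastic weights, we prove that the price is $(1+o(1))\sqrt{N/2}$. The lower bound also holds for all column-stochastic matrices with self-weights at least $1/N$, and hence for the softmax weights of Yin et al. For reversible matrices with such self-weights, the price is $\Omega(N^{1/3})$ even on planar unit-disk meshes of degree three. For symmetric weights on complete graphs, it lies between $\Omega((\ln N/\ln\ln N)^2)$ and $64\ln^2N$. Finally, for doubly stochastic weights on any connected graph, a preset schedule of at most $\log_2N$ matrices reduces the ratio to 16.

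## I. Introduction

Averaging with neighbors removes gradient noise from a client's model, but it also draws that model toward other clients' tasks. The right amount of averaging therefore depends on the noise level, which can change while the tasks stay the same. A convenient response is to calibrate the weights once and adjust only the number of gossip steps.

### A. Related Work and Motivations

Yin et al. [1] follow this route for multi-task semantic communication. They build a column-stochastic matrix $W$ from task similarities and derive a U-shaped upper bound in the depth $J$. Minimizing that bound gives a depth $J^*$ that depends on the noise. Their analysis concerns a given $W$. It leaves open whether any one $W$, however well chosen, can serve different noise levels.

Other analyses also take the weights as given. Keriven [2] shows in a random graph model that finite smoothing can beat both no smoothing and infinite smoothing. Nassif et al. [3] and Xu et al. [4] quantify the steady-state benefit of cooperation. Ali et al. [5] show that early-stopped gradient flow is within a constant factor of ridge regression with the same design. Blanchard et al. [6] instead select weights for the noise at hand, with no network constraint. None of these works compares the powers of one matrix with retuned matrices.

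The closest question appears to be the price of hierarchy in clustering, which compares one nested family of partitions with the best partition of each size. That price is constant for the standard metric objectives [7]–[9], and we borrow the doubling idea behind those results. Connectivity constraints are known to make clustering much harder computationally [10]. Matrix powers, however, need not resemble partitions: they can be soft, non-reversible, or periodic, and a lower bound must account for this.

Time-varying weights are known to speed up consensus [11]. The separation proved here concerns accuracy and persists with unlimited communication.

### B. Contributions and Organization

Our results hold for isotropic quadratic losses, a common noise level, and unrestricted depth. To our knowledge, they are the first bounds on this price.

- **A sharp limit on depth tuning.** For doubly stochastic weights, the worst-case price is $(1+o(1))\sqrt{N/2}$. The lower bound also covers the weights of [1], for every fixed symmetric similarity and temperature.
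- **The role of the topology.** For reversible weights with self-weights at least $1/N$, a loss of order $N^{1/3}$ remains on geometric meshes of degree three. For symmetric weights on complete graphs, the worst-case price is $(\ln N)^{2-o(1)}$.
- **A remedy.** With doubly stochastic weights, a noise-independent schedule of at most $\log_2N$ matrices loses at most a factor of 16.

The upper bounds are existence results whose weights use the client optima. The lower bounds hold even when the designer has this information.

Section II describes the system, and Section III defines the price. Section IV states the results, and Section V concludes. Proofs are in the Appendix.

**Table I. Key notation**

| Notation | Definition |
|---|---|
| $G,\ N$ | Communication graph and number of clients |
| $\Theta$ | Matrix whose rows are the client optima $\theta_i^*$ |
| $W,\ J$ | Mixing matrix and aggregation depth |
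| $s,\ \mathcal S$ | Noise level and set of possible levels |
| $b(A),\ v(A)$ | Bias and variance factor of an aggregation operator $A$ |
| $\mathcal R_s,\ \mathrm{OPT}_s$ | Risk and optimally retuned risk |
| $\mathcal P$ | Price of tuning only the depth |

## II. System Model

### A. Clients and Objectives

The $N\ge2$ clients are the vertices of a connected undirected graph $G$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the induced operator norms.

**Assumption 1 (Quadratic tasks).** Client $i$ has loss $\mathcal L_i(\theta)=\frac12\|\theta-\theta_i^*\|^2$ on $\mathbb R^M$. Gradient errors are centered, independent across clients and steps, and have mean squared norm $\sigma^2$.

These losses satisfy the smoothness, Polyak–Łojasiewicz, noise, and bounded-heterogeneity assumptions of [1].

### B. Aggregation Weights

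A mixing matrix $W=(w_{ij})$ is nonnegative and column-stochastic, with $w_{ij}=0$ whenever distinct clients $i,j$ are not adjacent. We consider four classes.

- $\mathcal W_{\rm c}$ consists of the mixing matrices with all $w_{ii}\ge1/N$.
- $\mathcal W_{\rm r}$ consists of the reversible members of $\mathcal W_{\rm c}$, for which $w_{ij}p_j=w_{ji}p_i$ with some positive vector $p$.
- $\mathcal W_{\rm d}$ consists of the doubly stochastic mixing matrices.
- $\mathcal W_{\rm s}$ consists of the symmetric mixing matrices.

The weights of [1] are $w_{ij}=e^{S_{ij}/\tau}/p_j$ on edges and self-loops, where $p_j$ normalizes column $j$. The similarity $S$ is symmetric and maximal on the diagonal, so these matrices belong to $\mathcal W_{\rm r}$.

## III. Decentralized Training and Depth Tuning

### A. Local Training and Aggregation

Suppose that the clients hold independent unbiased estimates of their optima, each with mean squared error $s$. After an aggregation operator $A=W^J$ is applied, the total mean squared error is

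$$
\mathcal R_s(A)=b(A)^2+s\,v(A),\qquad b(A)=\|A\Theta-\Theta\|,\quad v(A)=\|A\|^2. \tag{1}
$$

This equals $2N$ times the expected average personalized loss. We study this loss directly, rather than the surrogate potential of [1]. Every column-stochastic $A$ has $1\le v(A)\le N$.

The same quantity governs repeated rounds. Let each round consist of $E$ SGD steps of fixed size $\eta\in(0,1]$, followed by $A$. Put $a=(1-\eta)^E$ and $s=\eta^2\sigma^2\sum_{e=0}^{E-1}(1-\eta)^{2e}$. Solving the linear recursion gives the steady-state error

$$
\mathcal F_s(A)=\|(I-aA)^{-1}(A-I)\Theta\|^2+s\sum_{k\ge0}a^{2k}\|A^{k+1}\|^2 .
$$

Thus $\mathcal F_s=\mathcal R_s$ when $a=0$. For doubly stochastic $A$ and any $a<1$, the bound $\|A\|_2\le1$ gives

$$
(1+a)^{-2}\mathcal R_s(A)\le\mathcal F_s(A)\le(1-a)^{-2}\mathcal R_s(A). \tag{2}
$$

### B. The Price of Tuning Only the Depth

**Definition 1 (Price).** An instance consists of $G$, $\Theta$, and a finite nonempty set $\mathcal S$ of positive noise levels. For a class $\mathcal W$, define

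$$
\mathrm{OPT}_s=\inf_{W\in\mathcal W}\inf_{J\ge0}\mathcal R_s(W^J),\qquad
\mathcal P(\mathcal W)=\inf_{W\in\mathcal W}\ \max_{s\in\mathcal S}\ \frac{\inf_{J\ge0}\mathcal R_s(W^J)}{\mathrm{OPT}_s}.
$$

The depth is chosen optimally at each level. A lower bound on $\mathcal P$ therefore applies to every depth rule, including the closed-form rule of [1].

**Remark 1 (Cluster benchmarks).** Partition the clients into $k$ connected parts, and let $L$ be the Laplacian of the edges inside the parts. The matrix $I-L/(2N)$ lies in all four classes, and its powers converge to averaging within the parts. Hence, in every class and for any centers $c_B$,

$$
\mathrm{OPT}_s\le\sum_B\sum_{i\in B}\|\theta_i^*-c_B\|^2+ks. \tag{3}
$$

## IV. Theoretical Analysis

### A. Structure of Matrix Powers

Associate with $W$ the random walk that moves from $j$ to $i$ with probability $w_{ij}$. The first lemma describes the intermediate powers of $W$ when one power is nearly doubly stochastic. Its starting point is the classical fact that a group of stochastic matrices acts by permutations [12].

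**Lemma 1 (Block structure).** Fix $G$. Let the matrices $W_\nu$ all lie in $\mathcal W_{\rm c}$ or all lie in $\mathcal W_{\rm d}$. Suppose that $J_\nu\ge1$ and that $W_\nu^{J_\nu}$ converges to a doubly stochastic matrix $P$. Then $\Pi=\lim_kP^{N!k}$ averages within the blocks of a partition. Along a subsequence, there are integers $T_\nu\ge J_\nu$ and a size-preserving permutation $\pi$ of the blocks such that:

1. $W_\nu^{T_\nu}\to\Pi$.
2. With probability tending to one, a walk started in a block $B$ lies in $\pi^t(B)$ at every time $t\le T_\nu$.
3. $\max_{t\le T_\nu}\|W_\nu^t\mathbf 1-\mathbf 1\|\to0$.

In the case of $\mathcal W_{\rm c}$, the permutation $\pi$ is the identity.

For symmetric matrices, we use a quantitative tool based on disjointly supported test functions, a standard device in spectral graph theory [13].

**Lemma 2 (Localization).** Let $W\in\mathcal W_{\rm s}$ and $K\ge1$. Define

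$$
\mathcal E(X)=\langle X,(I-W^2)X\rangle,\qquad \delta_K=\|(I-|W|^K)\Theta\|,
$$

where $|W|=(W^2)^{1/2}$. Let $U$ be the projection of $\Theta$ onto the eigenvectors of $W$ with $|\lambda|^K\ge1/2$. Then

$$
\delta_K\le b(W^K),\qquad\|U-\Theta\|\le2\delta_K,\qquad\mathcal E(U)\le4\delta_K\|\Theta\|/K. \tag{4}
$$

For nonzero vectors $f_1,\dots,f_k$ with disjoint supports,

$$
v(W^K)\ge\sum_i\Big(1-\frac{\mathcal E(f_i)}{\|f_i\|^2}\Big)^K\ge k-K\sum_i\frac{\mathcal E(f_i)}{\|f_i\|^2}. \tag{5}
$$

Lower bounds for symmetric weights extend to reversible weights once the optima share a large common coordinate.

**Lemma 3 (Transfer).** Fix an instance and numbers $r_s>0$. Suppose that every $W\in\mathcal W_{\rm s}\cap\mathcal W_{\rm c}$ satisfies $\inf_J\mathcal R_s(W^J)\ge r_s$ for some $s\in\mathcal S$. Append the column $\Lambda\mathbf 1$ to $\Theta$. If $\Lambda$ is large enough, then every $W\in\mathcal W_{\rm r}$ satisfies $\inf_J\mathcal R_s(W^J)\ge r_s/2$ for some $s\in\mathcal S$.

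The appended column does not change the risk of any doubly stochastic operator. The last lemma adapts the doubling method of [7], [8].

**Lemma 4 (Ladder).** For any instance and class, there are powers $A_0=I,A_1,\dots,A_\ell$ of matrices in the class, with $\ell\le\log_2N$, and numbers $0=\beta_0<\beta_1<\dots<\beta_\ell$ such that, with $v_k=v(A_k)$,

$$
b(A_k)\le\beta_k,\qquad\beta_{k+1}\ge2\beta_k,\qquad v_{k+1}\le v_k/2 .
$$

Moreover, for all $x,y\ge0$ and $s\in\mathcal S$,

$$
\min_k\,(x\beta_k^2+y\,s\,v_k)\le\max\{4x,\,x+2y\}\,\mathrm{OPT}_s. \tag{6}
$$

*Proofs:* See Appendices A–D.

### B. Limits of Depth Tuning

**Theorem 1 (Sharp price on general networks).** Under Assumption 1:

(a) Every instance has $\mathcal P\le\sqrt N$ in each of the four classes. In $\mathcal W_{\rm d}$ and $\mathcal W_{\rm s}$,
$$\mathcal P\le\big(1+O(N^{-1/4})\big)\sqrt{N/2}.$$

(b) For every sufficiently large $N$, there is an instance with $M=2$ and two noise levels such that, in all four classes,
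$$\mathcal P\ge\big(1-O(N^{-1/6})\big)\sqrt{N/2}.$$

*Proof:* See Appendix E.

The sharp upper bound uses only three depths: no aggregation, one intermediate depth, and the consensus limit. In the worst case, all remaining depths together do not improve even the leading constant.

The lower bound comes from a hub with two incompatible uses. At low noise, it should pool many clients that share its task. At high noise, it should relay among small groups that have a different task. Weights that perform the first job contaminate everything the hub relays at greater depths.

This example has high degree, and its proof does not quantify the gap between the two noise levels. The next example has degree three and explicit noise levels. It is a distance-constrained mesh, as are the networks of [1].

**Theorem 2 (Geometric meshes).** Under Assumption 1, there is an absolute $c>0$ with the following property. For infinitely many $N$, there is an instance in which $G$ is an induced subgraph of the square grid with maximum degree three, $\theta_i^*\in\{0,1\}$, and $\mathcal S$ consists of two levels in $[N^{-13},N]$, such that

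$$\mathcal P(\mathcal W_{\rm s}\cap\mathcal W_{\rm c})\ge cN^{1/3}.$$

After a large constant coordinate is appended to the optima, also $\mathcal P(\mathcal W_{\rm r})\ge cN^{1/3}$.

*Proof:* See Appendix F.

Without a network constraint, the price is much smaller but still unbounded.

**Theorem 3 (Complete graphs).** Under Assumption 1, every instance on the complete graph has
$$\mathcal P(\mathcal W_{\rm s})\le64\ln^2N.$$
For every sufficiently large $N$, some such instance with two noise levels has
$$\min\{\mathcal P(\mathcal W_{\rm s}),\mathcal P(\mathcal W_{\rm r})\}\ge c\,(\ln N/\ln\ln N)^2,$$
where $c>0$ is absolute.

*Proof:* See Appendix G.

Here the low noise level forces $W$ to mix distinct tasks very slowly. Its powers then behave like a continuous-time chain, which needs many jumps before it is unlikely to remain at its start. Those jumps accumulate bias. This is a quantitative form of an obstruction familiar from the Markov embedding problem [14].

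### C. Recovering the Loss With a Schedule

**Theorem 4 (Preset schedules).** Under Assumption 1, let $\mathcal W$ be $\mathcal W_{\rm d}$ or $\mathcal W_{\rm s}$. Every instance admits a finite sequence $W_1,W_2,\ldots\in\mathcal W$, containing at most $\log_2N$ distinct matrices, such that

$$\min_{J\ge0}\mathcal R_s(W_J\cdots W_1)\le16\,\mathrm{OPT}_s\qquad\text{for all }s\in\mathcal S .$$

*Proof:* See Appendix H.

The stopping depth is still the only quantity that depends on the noise. The loss in these classes is therefore caused by reusing the same matrix at every step.

**Remark 2 (Steady state).** By (2), all bounds for doubly stochastic classes hold for $\mathcal F_s$ up to a factor $(1+a)^2/(1-a)^2$. The other lower bounds persist up to a factor $(1-a)^2/9$. Indeed, $\mathcal R_s(A)\le(1+\|A\|_2)^2\mathcal F_s(A)$, and $\|A\|_2^2$ is at most the largest row sum, which is at most $N$. With a sufficiently large constant coordinate, any fixed bound on $\mathcal F_s(A)$ thus forces the row sums below four. It follows that $\mathcal R_s(A)\le9\mathcal F_s(A)$, while the benchmarks obey (2).

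## V. Conclusion

For isotropic quadratic tasks, no fixed similarity matrix makes the aggregation depth a reliable substitute for retuning the weights. The worst-case loss is asymptotically $\sqrt{N/2}$ for doubly stochastic weights, and at least that large for the weights of [1]. A short preset schedule reduces the doubly stochastic loss to a constant.

The exact exponent on bounded-degree meshes remains open between $1/3$ and $1/2$, as does the $(\ln\ln N)^2$ gap on complete graphs. Our examples are worst-case constructions, and we make no claim about the loss on particular datasets.

## Appendix

### A. Proof of Lemma 1

A doubly stochastic chain has no transient states, and each of its periods divides $N!$. Hence $P^{N!k}$ converges to a block averaging matrix $\Pi$. Taking $T_\nu=N!\,k_\nu J_\nu$, with $k_\nu\to\infty$ slowly enough, gives item 1. Pass to a subsequence on which $W_\nu\to W_\infty$.

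Let $u_B$ be the uniform distribution on block $B$. For a permutation $\omega$ of the blocks, put $\Pi_\omega=\sum_Bu_{\omega(B)}\mathbf 1_B^\top$.

Let $X$ be any limit point of $W_\nu^{t_\nu}$ with $t_\nu\le T_\nu$. Along a further subsequence, $W_\nu^{T_\nu-t_\nu}\to Y$. Both $X$ and $Y$ commute with $\Pi$, and $XY=YX=\Pi$. They are therefore mutually inverse affine maps of the simplex $\operatorname{conv}\{u_B\}$. Such maps permute the vertices, so $X\Pi=\Pi X=\Pi_\omega$ for some $\omega$. By compactness,

$$
\epsilon_\nu:=\max_{t\le T_\nu}\min_\omega\|\Pi W_\nu^t-\Pi_\omega\|_1\to0 .
$$

Let $\pi$ be the permutation associated with $W_\infty$. In $\mathcal W_{\rm c}$, the positive diagonal of $W_\infty$ forces $\pi=\mathrm{id}$. In $\mathcal W_{\rm d}$, multiplication by $W_\infty$ cannot increase the largest entry of $u_B$. Thus $|\pi(B)|\ge|B|$ for all $B$, and equality follows around each cycle.

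We have $\Pi_{\pi^t}W_\infty=\Pi_{\pi^{t+1}}$, and distinct matrices $\Pi_\omega$ are at distance two. For large $\nu$, induction on $t$ therefore identifies the nearest one:

$$
\|\Pi W_\nu^t-\Pi_{\pi^t}\|_1\le\epsilon_\nu\qquad(t\le T_\nu). \tag{7}
$$

Every limit point $X$ consequently satisfies $X\mathbf 1=X\Pi\mathbf 1=\Pi_{\pi^t}\mathbf 1=\mathbf 1$ for some $t$. This proves item 3.

Finally, suppose that a walk from $B$ first deviates at time $t$, entering a block $B'\ne\pi^t(B)$. By (7) and the Markov property, it ends in $\pi^{T_\nu-t}(B')\ne\pi^{T_\nu}(B)$ with conditional probability at least $1-\epsilon_\nu$. By (7) again, ending outside $\pi^{T_\nu}(B)$ has probability at most $\epsilon_\nu$. A deviation thus has probability at most $\epsilon_\nu/(1-\epsilon_\nu)$, proving item 2. ∎

### B. Proof of Lemma 2

Work in an eigenbasis of $W$. The first two inequalities in (4) follow from $1-|\lambda|^K\le|1-\lambda^K|$ and the definition of $U$. If $|\lambda|^K\ge1/2$, then

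$$
1-\lambda^2\le\tfrac2K\ln|\lambda|^{-K}\le\tfrac4K(1-|\lambda|^K).
$$

The Cauchy–Schwarz inequality now gives the third.

For (5), extend the normalized $f_i$ to an orthonormal basis and use $v(W^K)=\operatorname{tr}(W^2)^K$. Apply Jensen's inequality to the positive semidefinite matrix $W^2$, and then Bernoulli's inequality. ∎

### C. Proof of Lemma 3

Suppose otherwise. Then there are $\Lambda_\nu\to\infty$, matrices $W_\nu\in\mathcal W_{\rm r}$, and depths $J_{s,\nu}$ giving risk below $r_s/2$ for every $s$. The depth $J_\nu=\max_sJ_{s,\nu}$ is positive, since otherwise $I$ would violate the hypothesis. The appended column forces $W_\nu^{J_\nu}\mathbf 1\to\mathbf 1$. Lemma 1 therefore applies along a subsequence, with $\pi=\mathrm{id}$. We omit the index $\nu$.

Start one walk at every client. By items 2 and 3, at each time $t\le T$, every client carries expected mass $1-o(1)$ of walks that have never left their block. Summing the first-exit probabilities shows that $Tw_{ij}\to0$ whenever $i,j$ lie in different blocks. Move these weights to the diagonal. This preserves reversibility and changes $W^t$ by $o(1)$, uniformly for $t\le T$.

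Normalize the reversing vector $p$ to have maximum one on each block. Since $(W^T)_{ij}p_j=(W^T)_{ji}p_i$ and $W^T\to\Pi$, we have $D:=\operatorname{diag}(p)\to I$. Let $L$ be the Laplacian with edge weights $w_{ij}p_j$, and put

$$
W'=I-L,\qquad \widetilde W=D^{-1/2}WD^{1/2}=I-D^{-1/2}LD^{-1/2}.
$$

Then $W'\in\mathcal W_{\rm s}\cap\mathcal W_{\rm c}$. Uniformly in $t$, we have $\widetilde W^t-W^t\to0$ and

$$
\big(I+t(I-\widetilde W)\big)^{-1}=D^{1/2}(D+tL)^{-1}D^{1/2}=(I+tL)^{-1}+o(1).
$$

Both $W'$ and $\widetilde W$ have spectrum in $[-1+2/N,1]$. As a function of $y=(1+t(1-\lambda))^{-1}$, the quantity $\lambda^t$ has derivative $\lambda^{t-1}(1+t(1-\lambda))^2$. On this spectral interval, the derivative is bounded uniformly in $t\ge1$.

For symmetric $X,Y$ and Lipschitz $\phi$, expansion in the two eigenbases gives $\|\phi(X)-\phi(Y)\|\le\operatorname{Lip}(\phi)\|X-Y\|$. Applying this to the two resolvents yields $W'^{\,t}-\widetilde W^t\to0$ uniformly in $t$. On the original instance, $W'$ thus attains risk at most $r_s/2+o(1)$ for every $s$, a contradiction. ∎

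### D. Proof of Lemma 4

Let $s_{\min}=\min\mathcal S$. Let $\phi(\beta)$ be the infimum of $v(A)$ over admissible powers with $b(A)\le\beta$. Start with $A_0=I$, and scan the thresholds $\beta=2^j\sqrt{s_{\min}}$ for $j=0,1,\dots$.

If $A_k$ is the current operator and $\phi(\beta)<v_k/2$, append a power $A_{k+1}$ with

$$b(A_{k+1})\le\beta_{k+1}:=\beta,\qquad v_{k+1}\le\min\{v_k/2,\,2\phi(\beta)\}.$$

Since $1\le v\le N$, this happens at most $\log_2N$ times. After $\beta$ is processed, the current variance factor is at most $2\phi(\beta)$.

Given an admissible power $A$, stop after the first threshold that is at least $b(A)$. The current index $k$ satisfies $v_k\le2v(A)$ and $\beta_k^2\le\max\{4b(A)^2,s_{\min}\}$. As $s_{\min}\le s\,v(A)$, inequality (6) follows. ∎

### E. Proof of Theorem 1

*Upper bounds.* Fix $V>1$. Among admissible powers with $v\le V$, choose $A_*=W_*^{J_*}$ with bias arbitrarily close to the infimum. Since $\mathcal S$ is finite and all risks are at least $\min\mathcal S$, arbitrarily small errors do not affect $\mathcal P$.

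Consider any admissible power $A$. If $v(A)>V$, depth zero is within a factor $N/V$ of $A$. Otherwise, $A_*$ is within a factor $V/v(A)$ of $A$. Taking $V=\sqrt N$ proves the first claim.

In $\mathcal W_{\rm d}$ or $\mathcal W_{\rm s}$, take $V=\sqrt{2N}$. Mix $W_*$ with an arbitrarily small amount of $I-L_G/(2N)$, where $L_G$ is the Laplacian of $G$. This changes $A_*$ arbitrarily little and makes the powers converge to $C=\mathbf 1\mathbf 1^\top/N$.

For doubly stochastic $A$,

$$
I-A=\big(I-(A-C)\big)(I-C),\qquad\|A-C\|_2\le\sqrt{v(A)-1}.
$$

Put $\gamma=2N^{-1/4}$. If $v(A)\le2-2\gamma$, then $b(A)\ge\gamma\,b(C)$. Hence $C$ is within a factor $\gamma^{-2}=\sqrt N/4$ of $A$. In all other cases, the preceding factors are at most $\sqrt{N/2}/(1-\gamma)$. This proves (a).

*The instance.* Put

$$m=\lfloor\sqrt{2N}\rfloor,\qquad q=\lfloor N^{1/3}\rfloor,\qquad n=N-2-mq.$$

The graph has two hubs $h,g$, and $n$ *spokes*, each adjacent to exactly these two hubs. It also has $m$ disjoint paths $Q_1,\dots,Q_m$ of $q$ clients, each joined to $h$ at one end. Let $Q=\bigcup_kQ_k$.

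Define $z=1$ on $Q$, $z=-1$ on $h$ and the spokes, and $z_g=-2$. For a large integer $\nu$, take

$$\Theta=[\,z,\ \nu\mathbf 1\,],\qquad s_0=1/\nu,\qquad s_1=\sqrt q .$$

At level $s_0$, use as parts the $m$ paths, $\{g\}$, and $h$ together with the spokes. At level $s_1$, use $Q\cup\{h\}$ and its complement, with first-coordinate centers $1$ and $-1$. By (3),

$$\mathrm{OPT}_{s_0}\le(m+2)s_0,\qquad\mathrm{OPT}_{s_1}\le5+2s_1 .$$

Fix any $\rho$ with

$$
\rho<\min\Big\{\frac{n-3mq}{m+2},\ \frac{mqs_1}{(q+s_1)(5+2s_1)}\Big\}. \tag{8}
$$

Both terms equal $(1-O(N^{-1/6}))\sqrt{N/2}$. It suffices to show that, for large $\nu$, no $W_\nu\in\mathcal W_{\rm c}\cup\mathcal W_{\rm d}$ admits depths $J_\nu,K_\nu$ with

$$
\mathcal R_{s_0}(W_\nu^{J_\nu})\le\rho(m+2)s_0,\qquad\mathcal R_{s_1}(W_\nu^{K_\nu})\le\rho(5+2s_1). \tag{9}
$$

Suppose that (9) holds along a sequence $\nu\to\infty$, with $N$ fixed. Both depths are positive by (8). Pass to a subsequence lying in one class, on which both powers converge. The second column of $\Theta$ makes both limits doubly stochastic. The limit $P$ of $W_\nu^{J_\nu}$ also satisfies $Pz=z$ and $v(P)\le\rho(m+2)$.

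*Step 1: the hub lies in a large block.* Apply Lemma 1 to $J_\nu$. Since $\Pi z=z$, each block lies in a level set of $z$. In particular, $\{g\}$ is a block. The number of blocks is

$$v(\Pi)\le v(P)<n-3mq .$$

Let $B$ be a block containing two spokes. Since $\pi$ preserves sizes, $g\notin\pi(B)$. If $\pi(B)\ne B$, we are in the doubly stochastic case. Both spokes must then move to $h$ with probability tending to one, which is impossible because row $h$ sums to one. Hence $\pi(B)=B$.

By items 1 and 2, a walk can travel between the two spokes without leaving $B$. It must pass through $h$, so $B$ is the block $H$ containing $h$. Every other block thus contains at most one spoke. The bound on the number of blocks shows that $H$ contains more than $3mq$ spokes, and so $\pi(H)=H$.

*Step 2: the hub's noiseless value stays negative.* For $t\le T_\nu$, item 2 gives $(W_\nu^t\mathbf 1_Q)_h=o(1)$. For $t>T_\nu$, the vector $W_\nu^{t-T_\nu}\mathbf 1_Q$ is nonnegative with total mass $mq$. Item 1 then gives

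$$(W_\nu^t\mathbf 1_Q)_h\le mq/|H|+o(1)\le1/3+o(1).$$

Both estimates are uniform in $t$. A second application of Lemma 1, now to $K_\nu$, gives $(W_\nu^t\mathbf 1)_h=1+o(1)$ uniformly for $t\le K_\nu$. Since $z\le-\mathbf 1+2\cdot\mathbf 1_Q$, for large $\nu$ we obtain

$$
(W_\nu^tz)_h<0\qquad(0\le t\le K_\nu). \tag{10}
$$

*Step 3: the paths cannot help one another.* Fix such a $\nu$ and drop the index. Let $Z_k$ be the principal submatrix of $W$ on $Q_k$, and put

$$\varphi_k=\mathbf 1^\top Z_k^K\mathbf 1/q\in[0,1].$$

All input to $Q_k$ comes through $h$. By (10) and induction, $W^Kz\le Z_k^K\mathbf 1$ on $Q_k$. The average of $W^Kz$ on this path is therefore at most $\varphi_k$. Its contribution to the squared bias is at least $q(1-\varphi_k)^2$.

The $Q_k\times Q_k$ block of $W^K$ dominates $Z_k^K$ entrywise. Its $q^2$ entries thus sum to at least $q\varphi_k$, so their squares sum to at least $\varphi_k^2$. Consequently,

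$$
\mathcal R_{s_1}(W^K)\ge\sum_{k=1}^m\big[q(1-\varphi_k)^2+s_1\varphi_k^2\big]\ge\frac{mqs_1}{q+s_1}.
$$

This contradicts (8) and (9), proving (b). ∎

### F. Proof of Theorem 2

*The instance.* Let $m$ be large and odd. Join two of the following points whenever their distance is one:

- two *spines*, $(x,0)$ and $(x,m+1)$, for $0\le x<2m^2$;
- for each even $x$ in that range, a *tooth* $\{(x,y):1\le y\le m\}$, whose *root* is $(x,0)$;
- for each $0\le k<m$, a *tail* $\{((2k+1)m,-y):1\le y\le m^2\}$.

The maximum degree is three, and $N=2m^3+4m^2$. The *section* $2km\le x<2(k+1)m$ contains one tail and $m$ teeth, with at least $(m-1)/2$ teeth on each side of the tail.

Set $\Theta=1$ on the tails and the upper spine, and $\Theta=0$ elsewhere. Take $s_0=N^{-13}$ and $s_1=m^2$. The components of the level sets give $\mathrm{OPT}_{s_0}\le(m+2)s_0$. Grouping the tails with the lower spine, and the teeth with the upper spine, gives $\mathrm{OPT}_{s_1}\le6m^2$.

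Put $\kappa=10^{-3}$. We show that no $W\in\mathcal W_{\rm s}\cap\mathcal W_{\rm c}$ has depths $J,K$ with

$$\mathcal R_{s_0}(W^J)\le\kappa^2m^2s_0,\qquad\mathcal R_{s_1}(W^K)\le\kappa^2m^3 .$$

Together with Lemma 3, this proves the theorem. Suppose that such depths exist. Then $v(W^J)\le\kappa^2m^2$ and $v(W^K)\le\kappa^2m$, so $J,K\ge1$.

Write $\mathcal D(f)=\sum_{\{i,j\}}w_{ij}(f_i-f_j)^2=\langle f,(I-W)f\rangle$. The spectrum of $W$ lies in $[-1+2/N,1]$, so $(2/N)\mathcal D\le\mathcal E\le2\mathcal D$.

*Step 1: the low noise level.* Let $\Phi$ be the total weight of edges joining different values of $\Theta$. We have $b(W^J)\le N^{-6}$ and $\|\Theta\|\le\sqrt N$. By (4), there is a vector within $2N^{-6}$ of $\Theta$ with $\mathcal D\le2N^{-9/2}/J$. It changes by at least $1/2$ across each of those edges. Hence $\Phi\le N^{-4}/J$ for large $N$.

Call a tooth *weak* if one of the $m$ edges between its root and its top has weight at most $1/(8J)$. The indicator of the part of the tooth above that edge has $\mathcal E\le1/(2J)$. By (5), at most $2\kappa^2m^2$ teeth are weak.

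If $K\le N^3J$, applying (5) to the tail indicators gives $v(W^K)\ge m/2$, which is impossible. Thus $K>N^3J$.

*Step 2: the high noise level.* Take $U$ from Lemma 2 at depth $K$. Since $K>N$, only positive eigenvalues occur in $U$. Therefore

$$\|U-\Theta\|^2\le4\kappa^2m^3,\qquad\mathcal D(U)\le\mathcal E(U)\le8\kappa m^3/K .$$

On a tooth that is not weak, $U$ differs from its root value by at most $\sqrt{8Jm\,\mathcal D(U)}\le1/4$.

Group the sections into $\lfloor m/3\rfloor$ consecutive triples. Call a triple *good* if it has at most $m/4$ weak teeth and contributes at most $m^2/100$ to $\|U-\Theta\|^2$. At most $408\kappa^2m$ triples fail these conditions, so at least $m/4$ are good.

Each section of a good triple has a root with $U<1/2$ on each side of its tail. Otherwise, at least $m/5$ teeth would have $U\ge1/4$ throughout, contributing at least $m^2/80$.

*Step 3: one test function per good triple.* A *column* is a tooth together with its two spine neighbors. Call it *high* if $U\ge1/2$ throughout.

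- Suppose that the first and third sections both contain a high column. Let $f=(1/2-U)_+$ on all vertices strictly between two such columns. This region includes the $m^2$ tooth vertices of the middle section.
- Otherwise, take a section with no high column, and a root with $U<1/2$ on each side of its tail. Let $f=(U-1/2)_+$ on the tail and on the lower spine between these roots. Extend this definition up each intervening column, stopping at its first vertex with $U<1/2$.

Set $f=0$ elsewhere. In both cases, $f$ is supported in its triple and $|f_i-f_j|\le|U_i-U_j|$ on every edge. Also, $\|f\|\ge m/2-m/10=2m/5$.

Each edge meets at most two supports, so $\sum_f\mathcal E(f)\le4\mathcal D(U)$. Inequality (5) yields

$$v(W^K)\ge m/4-200\kappa m=m/20,$$

a contradiction. ∎

### G. Proof of Theorem 3

*Upper bound.* Take the ladder of Lemma 4 for $\mathcal W_{\rm s}$. Define

$$
h_j=\ln\frac{v_{j-1}}{v_j},\qquad\alpha_j=\sum_{l=j}^{\ell}2^{j-l}h_l,\qquad L=\sum_{j=1}^{\ell}\frac{\alpha_j}{\beta_j}(I-A_j).
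$$

Then $\|L\Theta\|\le\sum_j\alpha_j\le2\ln N$. On the complete graph, $W=I-\xi L$ belongs to $\mathcal W_{\rm s}$ for small $\xi>0$. As $\xi\to0$, its powers approximate all the operators $B_k=e^{-2\beta_kL}$. Since $L$ is positive semidefinite,

$$b(B_k)\le2\beta_k\|L\Theta\|\le4\beta_k\ln N .$$

The matrix $A_j$ has at most $4v_j$ eigenvalues above $1/2$, and $L\succeq(\alpha_j/\beta_j)(I-A_j)$. Hence the $i$-th smallest eigenvalue of $L$ is at least $\alpha_j/(2\beta_j)$ whenever $i>4v_j$. For $1\le j\le k$,

$$\alpha_j\beta_k/\beta_j\ge2^{k-j}\alpha_j\ge\ln(v_{j-1}/v_k).$$

Grouping the eigenvalue indices into $i\le4v_k$ and the intervals $(4v_j,4v_{j-1}]$ gives

$$
v(B_k)\le4v_k+\sum_{j=1}^k4v_{j-1}\Big(\frac{v_k}{v_{j-1}}\Big)^2\le8v_k .
$$

Now apply (6) with $x=16\ln^2N$ and $y=8$.

*The lower-bound instance.* Let $d$ be the largest integer with $2d^2(2d)^d\le N$, so that $d$ has order $\ln N/\ln\ln N$. Choose a prime $p\in[d,2d]$, and represent elements of $\mathbb F_p$ by integers of least absolute value.

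We construct a code by Varshamov's greedy argument [15]. The set $Z=\{z\in\mathbb F_p^d:\|z\|^2\le d\}$ satisfies

$$|Z|\le e^d\Big(\sum_{k\in\mathbb Z}e^{-k^2}\Big)^d\le5^d .$$

Let $\Gamma$ be a maximal subspace with $\Gamma\cap Z=\{0\}$, and put $n=|\Gamma|$. Maximality gives $\mathbb F_p^d=\Gamma+\mathbb F_p\cdot Z$. Thus $\Gamma$ has at most $p5^d\le10^d$ cosets. One coset contains at least $2^d$ points of $\{0,\dots,19\}^d$. Taking differences shows that the symmetric set $Y=\Gamma\cap[-19,19]^d$ has at least $2^d$ elements.

Assign one client to each $x\in\Gamma$, with optimum

$$\theta_x^*=\frac p{\sqrt d}\big(e^{2\pi\mathrm ix_k/p}\big)_{k\le d}\in\mathbb C^d\cong\mathbb R^{2d}.$$

Give all other clients optimum zero. Then $\|\Theta\|=p\sqrt n$ and $N\ge d^2(n+1)$. Since $|e^{2\pi\mathrm iz/p}-1|\ge4|z|/p$, distinct code clients have optima more than four apart.

Put $\kappa=1/256$, $s_0=\kappa^2/(2d^4)$, and $s_1=2^d/p^2$. Averaging only the zero clients gives $\mathrm{OPT}_{s_0}\le(n+1)s_0$.

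At level $s_1$, also let each code client $x$ average uniformly over $x+Y$. This operator lies in $\mathcal W_{\rm s}\cap\mathcal W_{\rm c}$ and has $v\le n2^{-d}+1\le2n2^{-d}$. The $k$-th complex coordinate of $\Theta$ is an eigenvector, with eigenvalue

$$\frac1{|Y|}\sum_{z\in Y}\cos\frac{2\pi z_k}p\ge1-\frac{7200}{p^2}.$$

Hence $\mathrm{OPT}_{s_1}\le(7200^2+2)\,n/p^2$.

*Deep powers retain variance.* We claim that, for $W\in\mathcal W_{\rm s}$,

$$
K\ge d\ \text{ and }\ \delta_K\le\kappa\sqrt n\quad\Longrightarrow\quad v(W^K)\ge\tfrac n4\,2^{-d/2}. \tag{11}
$$

Take $U$ from Lemma 2. At least $n/2$ code clients satisfy $\|U_x-\theta_x^*\|\le1$. For each of them, define

$$f_x(j)=(1-\|U_j-U_x\|)_+ .$$

These vectors have disjoint supports and norm at least one. Each is a 1-Lipschitz function of $U_j$, and any pair of clients meets at most two supports. Since $\mathcal E$ is the Dirichlet form of the stochastic matrix $W^2$,

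$$\sum_x\mathcal E(f_x)\le2\mathcal E(U)\le8\kappa pn/K .$$

At least $n/4$ of these vectors therefore have $\mathcal E(f_x)\le32\kappa p/K\le d/(4K)\le1/4$. Inequality (5), with $1-u\ge4^{-u}$ on $[0,1/2]$, proves (11).

*The two levels conflict.* Suppose that $\mathcal R_{s_0}(W^J)<d^2(n+1)s_0$ for some $J$. Otherwise, $W$ already loses a factor $d^2$ at level $s_0$. Then $J\ge1$ and $b(W^J)\le\kappa\sqrt n/d$. Since $1-u^d\le d(1-u^J)$ on $[0,1]$, we obtain $\delta_d\le\kappa\sqrt n$.

By (11) and the monotonicity of $v(W^K)$ in $K$, the variance bound in (11) holds for all $K\le d$. For $K>d$, either it holds or $b(W^K)>\kappa\sqrt n$. Thus every depth satisfies

$$\mathcal R_{s_1}(W^K)\ge\min\Big\{\kappa^2n,\ \frac{n2^{d/2}}{4p^2}\Big\}.$$

For large $d$, this is $\kappa^2n$, which exceeds our bound on $\mathrm{OPT}_{s_1}$ by a factor of order $d^2$. Lemma 3 extends the conclusion to $\mathcal W_{\rm r}$. ∎

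### H. Proof of Theorem 4

Take the ladder of Lemma 4. Run the gossip steps that form $A_1$, then those that form $A_2$, and so on. After stage $k$, the accumulated operator is $B_k=A_k\cdots A_1$, with $B_0=I$. Every factor has spectral norm at most one, so

$$b(B_k)\le\sum_{j\le k}\beta_j\le2\beta_k,\qquad v(B_k)\le v_k .$$

Apply (6) with $x=4$ and $y=1$. ∎
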